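# The Price of Choosing Predictor Weights for Synthetic Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthetic control depends on the weights $V$ attached to its $K$ predictors. We determine the worst-case cost of choosing $V$ from data, without assuming that a good $V$ is sparse. We consider convex donor weights with a ridge term, $N$ units, $T$ periods, bounded mean outcomes, independent standard Gaussian shocks and a randomly located treated observation. Suppose that some unknown $V$ has risk and matching loss at most $L$ and effectively uses at most $n$ donors per unit. Put $z=nL^2\log K$. For $K\ge N^3$, $\log^4K\lesssim n\le N$ and $(\log K)/n\lesssim L\le1$, the minimax squared error for the counterfactual mean is
$$
L+\min\{(z/T)^{1/2},\ (z/T^2)^{1/3},\ T^{-1/2}\},
$$
up to a factor of order $\sqrt{\log N}$. When $zT\le1$ the rate is exact up to constants, and a synthetic control that penalizes the number of predictors attains it. The upper bound extends to sub-Gaussian shocks and to non-uniform assignment with overlap. The estimator requires a combinatorial search.

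**keywords**: synthetic controls, predictor weights, variable selection, minimax rates, leverage scores.

## 1 Introduction

The synthetic control method (Abadie and Gardeazabal 2003; Abadie, Diamond and Hainmueller 2010) predicts the untreated outcome of a treated unit by a convex combination of donors. The donors are matched to the treated unit on a list of predictors, in a metric given by a diagonal matrix $V$. With a long list, $V$ is a high-dimensional parameter that has to be learned from a short panel.

Vives-i-Bastida (2022) identifies the choice and weighting of predictors as an open problem and proposes a penalty that makes $V$ sparse. His selection result assumes a factor model with sparse coefficients and an oracle matching condition. It keeps the numbers of donors and predictors fixed while the history grows. His rate result concerns the mismatch in the predictors. This leaves two questions about the counterfactual itself. How close can a feasible method come to the best $V$? And is selection still a good idea when the best $V$ uses every predictor?

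We answer both questions for synthetic controls with a ridge term in the matching problem, assuming bounded means, independent shocks and overlap in the assignment. We first show that predictor weights which match well can be replaced by sparse ones with little change in the donor weights. The number of predictors needed does not depend on $K$. This leads to a finite-sample risk bound relative to dense $V$, for arbitrary predictors and with no factor model.

Our main result is that, under Gaussian shocks and in the parameter range given in the abstract, no estimator improves on this bound by more than a factor of order $\sqrt{\log N}$. The rate has three regimes. In the first, predictor selection alone is optimal. In the second, we attain the rate by selecting predictors and then adjusting the donor weights with each unit's own history. In the third, predictors do not improve the worst-case rate beyond a logarithmic factor.

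The closest procedure is that of Quistorff, Goldman and Thorpe (2020), from whom we take the ridge term and the idea of fitting $V$ on placebo units. Our assignment condition relaxes the randomization assumptions of Bottmer et al. (2024). Malo et al. (2023) and Abadie and Shang (2026) study the computation and geometry of the search over $V$, and Pouliot and Xie (2022) derive degrees of freedom and information criteria. Ferman (2021) and Chen (2023) give guarantees for donor weights fitted directly to outcomes. We know of no earlier minimax analysis of the choice of $V$.

The upper bound combines known tools: ridge leverage score sampling (Alaoui and Mahoney 2015), a perturbation argument for constrained least squares (Pilanci and Wainwright 2015), Maurey's sampling argument (Pisier 1981) and penalized model selection (Barron, Birgé and Massart 1999). The third regime is the classical rate of convex aggregation (Tsybakov 2003). What is new is the link between matching loss and sparsity, the rates in the first two regimes, and the lower bound.

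Section 2 defines the estimator, Section 3 states the results and Section 4 interprets them. All proofs are in the appendix.

## 2 Sparse Synthetic Controls with Placebo Validation

We observe $N\ge2$ units in $T\ge1$ periods: one post-treatment period and $T-1$ validation periods. Let $Y$ be the $N\times T$ matrix of untreated outcomes. Every entry is observed except that of the treated cell $(i^*,t^*)$. The predictors are nonzero vectors $x_1,\dots,x_K\in\mathbb R^N$, which we treat as fixed. They may include outcomes from an earlier training period.

Put $Q=40KN$ and $\ell=\log Q$. We compete with every $V=\mathrm{diag}(v_1,\dots,v_K)$ in
$$
\mathcal V=\Big\{V:\ v_k\ge0,\ \ 1+\sum_kv_k\|x_k\|^2\le e^Q\Big\}.
$$
The very large cap only serves to make the search finite. We search over the grid $\mathcal G$ of those $V$ for which each $v_k\|x_k\|^2$ is either zero or $e^{j/Q}$ for an integer $|j|\le Q^2$. Let $\|V\|_0$ count the nonzero weights.

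- **Lower level problem.** For each unit $i$, let $w_i(V)$ be the unique minimizer in
$$
L_i(V)=\min\Big\{\sum_kv_k(x_{ki}-x_k'w)^2+\|w\|^2:\ w\in\mathbb R_+^N,\ \mathbf 1'w=1,\ w\text{ puts no weight on }i\Big\}.
$$
Let $W(V)$ have rows $w_i(V)'$. Since $V$ is not normalized, its scale sets the strength of the ridge term.

- **Upper level problem.** A *transfer* $(i,j,j',h)$, with $j,j'\ne i$ and $h\in\{1,\dots,N\}$, moves weight $1/h$ from donor $j'$ to donor $j$ in row $i$. For $V\in\mathcal G$ and a finite list $\mathcal T$ of transfers, let $W$ be $W(V)$ after the transfers. We choose $(V,\mathcal T)$ to minimize
$$
\|Y-WY\|_F^2+\lambda\big(T\|W\|_F^2+3\ell\|V\|_0+5|\mathcal T|\log N\big).\tag{1}
$$

The first term is the sum of squared placebo errors over all cells. The treated cell is handled with a distribution $\nu$ specified in Assumption 1 below.

> **Algorithm 1.**
> 1. Fill the treated cell with an independent draw from $\nu$.
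> 2. Minimize (1) on the filled panel, breaking ties by a fixed rule. Call the result $\hat W$.
> 3. Return $\hat Y=\sum_{j\ne i^*}\hat W_{i^*j}Y_{jt^*}$.

If transfers are not allowed, we call $\hat Y$ the *sparse* synthetic control. Its donor weights are convex. If they are allowed, we call it the *adjusted* synthetic control. Its weights sum to one but can be negative, as in Ben-Michael, Feller and Rothstein (2021).

## 3 Theoretical Results without Sparsity

**Assumption 1 (Outcomes).** $Y_{it}=m_{it}+\epsilon_{it}$, where:

- The means are fixed and $|m_{it}|\le1$.
- The shocks are independent and centered, with $\mathbb Ee^{s\epsilon_{it}}\le e^{\sigma^2s^2/2}$ for all real $s$.
- For a known distribution $\nu$ and some $c_0>0$, $P(Y_{it}\in B)\ge c_0\nu(B)$ for all cells and all Borel sets $B$.

The means may follow a linear factor model, but need not. For standard Gaussian shocks the last condition holds with $\nu$ uniform on $[-1,1]$. It can also be enforced by replacing each outcome with $2Y_{it}$ or $0$ according to a fair coin. This keeps the means, gives $c_0=1/2$ with $\nu$ the point mass at zero, and leaves the shocks sub-Gaussian.

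**Assumption 2 (Overlap).** The treated cell is independent of the shocks, and each cell is treated with probability at most $\gamma/(NT)$.

These probabilities may depend on the predictors and on $m$, so selection on unobservables is allowed. If the periods are exchangeable, treating the last one is equivalent to treating a random one. For $T=1$ there is no condition on time.

We measure error by $\mathbb E(\hat Y-m_{i^*t^*})^2$. The mean squared error of the estimated treatment effect is this quantity plus the variance of the treated cell's own shock. Three numbers describe a matrix $V$:

- its **risk** $R(V)=\mathbb E\|W(V)Y-m\|_F^2/(NT)$;
- its **matching loss** $L(V)=N^{-1}\sum_iL_i(V)$, which is at least $1/N$;
- its **number of donors** $n(V)$, the smallest positive integer $n$ such that, for every $i$, the $n$ largest entries of $w_i(V)$ sum to at least $1-\|w_i(V)\|$.

The matching loss is a natural scale for the risk. If $m_{it}=\delta_t+\sum_k\theta_{tk}x_{ki}$ with $\sum_k\theta_{tk}^2/v_k\le1$, then Cauchy–Schwarz gives $R(V)\le\max(1,\sigma^2)L(V)$. The first result shows that it also controls how many predictors are needed.

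**Lemma 1 (Sparsification).** *Let $V\in\mathcal V$ and $20\log(4N)\le\alpha\le Q$. There is $\tilde V\in\mathcal G$ with*
$$
\|\tilde V\|_0\le4\alpha NL(V)\qquad\text{and}\qquad\frac1N\sum_i\|w_i(\tilde V)-w_i(V)\|^2\le\frac{32L(V)}\alpha .
$$

The lemma places no condition on the predictors, and one set of selected predictors serves all $N$ units. Trading its approximation error against the cost of selection gives the upper bound.

**Theorem 1 (Risk Bound).** *Suppose that Assumptions 1 and 2 hold and $\lambda\ge C_0\sigma^2$, where $C_0$ is an absolute constant. Take any $V\in\mathcal V$ and any $n\ge\max\{n(V),\ell^4\}$, and put $z=nL(V)^2\ell$. The adjusted synthetic control satisfies*
$$
\mathbb E(\hat Y-m_{i^*t^*})^2\le\frac{C\gamma}{c_0}\left[R(V)+L(V)+\min\left\{\Big(\frac zT\Big)^{1/2},\ \Big(\frac{z\log N}{T^2}\Big)^{1/3},\ \Big(\frac{\log N}T\Big)^{1/2}\right\}\right],
$$
*where $C$ depends only on $\sigma$ and $\lambda$. The sparse synthetic control satisfies the same bound with $(z/T)^{1/2}$ in place of the minimum.*

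Neither estimator needs to know $n$ or $L(V)$, and the number of predictors enters only through $\ell$.

For the converse, take standard Gaussian shocks and a uniformly distributed treated cell. Let $\mathcal P(n,L)$ be the set of predictors and means, with $|m_{it}|\le1$, for which some $V\in\mathcal V$ has
$$
R(V)\le L,\qquad L(V)\le L,\qquad n(V)\le n.
$$
These are the panels on which the method works if the right predictor weights are supplied.

**Theorem 2 (Lower Bound).** *There are absolute constants $c,C_*>0$ with the following property. Let $n\le N$, $K\ge N^3$ and $C_*\ell/n\le L\le1$, and put $z=nL^2\ell$. For every $T\ge1$:*

1. *Every estimator satisfies*
$$
\sup_{\mathcal P(n,L)}\mathbb E(\hat Y-m_{i^*t^*})^2\ge c\left[L+\min\left\{\Big(\frac zT\Big)^{1/2},\ \Big(\frac z{T^2}\Big)^{1/3},\ \frac1{\sqrt T}\right\}\right].\tag{2}
$$
2. *Every estimator that does not use the predictors satisfies*
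$$
\sup_{\mathcal P(n,L)}\mathbb E(\hat Y-m_{i^*t^*})^2\ge c\left[L+\min\left\{\frac{nL}T,\ \frac1{\sqrt T}\right\}\right].
$$

The first term of the minimum in (2) is the smallest exactly when $zT\le1$. Comparing the two theorems gives the following.

**Corollary 1 (Minimax Rate).** *Under the conditions of Theorem 2, suppose also that $n\ge\ell^4$, and take $\lambda=C_0$. The adjusted synthetic control is minimax over $\mathcal P(n,L)$ up to a factor $O(\sqrt{\log N})$. If $zT\le1$, the minimax risk has exact order*
$$
L\Big(1+\sqrt{n\log K/T}\Big),
$$
*and the sparse synthetic control attains it.*

Thus in short panels predictor selection is rate-optimal among all estimators, although the class $\mathcal P(n,L)$ imposes no sparsity.

## 4 When Do Predictors Help?

Throughout this section the conditions of Corollary 1 hold. The table gives the price of not knowing $V$, meaning the term added to $L$ in (2). The last two rows hold up to a factor of order $\sqrt{\log N}$.

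| Regime | Price | Attained by |
|---|---|---|
| $z\le1/T$ | $(z/T)^{1/2}$ | predictor selection |
| $1/T\le z\le\sqrt T$ | $(z/T^2)^{1/3}$ | selection and transfers |
| $z\ge\sqrt T$ | $T^{-1/2}$ | transfers alone, with $V=0$ |

For fixed $T$, the counterfactual mean can be estimated consistently, uniformly over the class, if and only if $nL^2\log K\to0$. The existence of good predictor weights, $L\to0$, is not enough.

The table also gives the length of history needed for risk of order $L$. Up to logarithmic factors it is $\min\{\sqrt{n/L},\,L^{-2}\}$. By part 2 of Theorem 2, a method that ignores the predictors needs a history of order at least $\min\{n,L^{-2}\}$.

For example, let $n=N$, $L=N^{-3/4}$ and $K=N^3$, and ignore logarithms. The minimax risk is $N^{-1/4}T^{-1/2}$ up to $T=N^{1/2}$. It is then $N^{-1/6}T^{-2/3}$ until it reaches $L$ at $T=N^{7/8}$. Without predictors the worst-case risk does not vanish for fixed $T$, and it cannot reach order $L$ before $T$ is of order $N$.

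## 5 Conclusion

In the setting studied here, the worst-case cost of choosing predictor weights is governed by the length of the panel and by one index, $z=nL^2\log K$. A good match can be reproduced with few predictors, so selection is justified even when no predictor is irrelevant.

The theory has limits. It is informative only when $L$ is small, which requires weights spread over many donors. It does not cover serially dependent shocks, the $\ell_1$ penalty of Vives-i-Bastida (2022), or the recovery of a true set of predictors. We give no efficient algorithm for (1), and a factor $\sqrt{\log N}$ remains open in the last two regimes.

## Appendix

Write $A=\sum_kv_kx_kx_k'$, $M=I+A$ and $\|u\|_M^2=u'Mu$, and let $e_i$ be the $i$th unit vector. The lower level objective equals $\|e_i-w\|_M^2-1$. Its first-order condition at $w_i=w_i(V)$ is
$$
(e_i-w_i)'M(w-w_i)\le0\quad\text{for all feasible }w.\tag{3}
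$$
Equivalently,
$$
\|w_i-w\|_M^2\le(e_i-w)'M(w_i-w)\quad\text{for all feasible }w.\tag{4}
$$
Other auxiliary symbols are local to each proof.

### A.1 Proof of Lemma 1

Rescale so that $\|x_k\|=1$. Put $L=L(V)$, $r_i=e_i-w_i$ and $g_k=x_k'M^{-1}x_k$. Then $e^{-Q}\le g_k\le1$ and $v_kg_k\le1$. By Cauchy–Schwarz, $1=(e_i'r_i)^2\le(M^{-1})_{ii}(1+L_i(V))$. Hence
$$
\sum_kv_kg_k=\operatorname{tr}(I-M^{-1})\le NL.
$$

Choose grid values $a_k\le v_k\le b_k$ as follows.

- If $\alpha v_kg_k<1$, let $a_k=0$ and let $b_k$ be the smallest grid value that is at least $1/(\alpha g_k)$.
- Otherwise $1/Q\le v_k\le e^Q$, and we let $a_k,b_k$ be adjacent positive grid values.

In both cases $(b_k-a_k)g_k\le2/\alpha$. Draw independent $\tilde v_k\in\{a_k,b_k\}$ with mean $v_k$. Then
$$
P(\tilde v_k\ne0)\le\alpha v_kg_k,\qquad\operatorname{Var}(\tilde v_k)\le2v_k/(\alpha g_k).
$$
With $E=\sum_k(\tilde v_k-v_k)x_kx_k'$, it follows that
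$$
\mathbb E\|\tilde V\|_0\le\alpha NL,\qquad\mathbb E\|M^{-1/2}Er_i\|^2=\sum_k\operatorname{Var}(\tilde v_k)g_k(x_k'r_i)^2\le2L_i(V)/\alpha.
$$

The matrix Bernstein inequality (Tropp 2012, Theorem 1.4) applies to independent centered symmetric $N\times N$ matrices with $\|S_k\|\le b$ and $\|\sum_k\mathbb ES_k^2\|\le s^2$. It gives
$$
P\Big(\lambda_{\max}\Big(\sum_kS_k\Big)\ge t\Big)\le N\exp\Big(-\frac{t^2}{2s^2+2bt/3}\Big).
$$
For the summands of $-M^{-1/2}EM^{-1/2}$ we may take $b=s^2=2/\alpha$. So $\tilde M=M+E\succeq M/2$ except with probability $Ne^{-3\alpha/56}\le1/4$. By Markov's inequality, some realization has
$$
\tilde M\succeq M/2,\qquad\|\tilde V\|_0\le4\alpha NL,\qquad\frac1N\sum_i\|M^{-1/2}Er_i\|^2\le8L/\alpha.
$$

Let $\Delta=w_i(\tilde V)-w_i$. Applying (4) for $\tilde V$ and then (3) for $V$,
$$
\tfrac12\|\Delta\|_M^2\le\|\Delta\|_{\tilde M}^2\le r_i'\tilde M\Delta\le r_i'E\Delta\le\|M^{-1/2}Er_i\|\,\|\Delta\|_M.
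$$
Thus $\|\Delta\|^2\le4\|M^{-1/2}Er_i\|^2$. Averaging over $i$ finishes the proof. ∎

### A.2 A selection inequality

**Lemma 2.** *Suppose that Assumption 1 holds and $\lambda\ge C_0\sigma^2$. Let $\mathrm{pen}$ be the second term of (1), and let $\bar W$ minimize (1) on the complete panel, with or without transfers. For every candidate $W$ in that minimization,*
$$
\mathbb E\|\bar WY-m\|_F^2\le2\,\mathbb E\|WY-m\|_F^2+2\,\mathrm{pen}(W)+8C_0\sigma^2.
$$

*Proof.* Stack the periods and fix a candidate. Put $B=I_T\otimes W$, $\varphi=\|B\|_F^2=T\|W\|_F^2$, $b=m-Bm$ and $D=BY-m=B\epsilon-b$. Let $\Pi$ project onto the left singular vectors of $B$ whose singular values exceed one. Put $B_2=(I-\Pi)B$ and $b_2=(I-\Pi)b$.

On the range of $\Pi$ we have $2\epsilon'\Pi D-\frac12\|\Pi D\|^2\le2\|\Pi\epsilon\|^2$. On its complement, $\|B_2\epsilon-b_2\|^2\ge\frac12\|b_2\|^2-\|B_2\epsilon\|^2$. Therefore
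$$
2\epsilon'D-\tfrac12\|D\|^2\le\epsilon'G\epsilon+\big(-2\epsilon'b_2-\tfrac14\|b_2\|^2\big),\qquad G=2\Pi+2B_2+\tfrac12B_2'B_2.
$$
The rank of $\Pi$ and the nuclear norm of $\Pi B$ are at most $\varphi$. Since $B$ has zero diagonal, $\mathbb E\epsilon'B_2\epsilon=-\mathbb E\epsilon'\Pi B\epsilon\le\sigma^2\varphi$. Hence $\|G\|\le5$, $\|G\|_F\le5\sqrt\varphi$ and $\mathbb E\epsilon'G\epsilon\le5\sigma^2\varphi$.

The Hanson–Wright inequality (Rudelson and Vershynin 2013) states that
$$
\epsilon'G\epsilon\le\mathbb E\epsilon'G\epsilon+C\sigma^2\big(\|G\|_F\sqrt x+\|G\|x\big)
$$
except with probability $2e^{-x}$. By a Chernoff bound, $-2\epsilon'b_2-\frac14\|b_2\|^2\le8\sigma^2x$ except with probability $e^{-x}$. So $2\epsilon'D-\frac12\|D\|^2\le C_0\sigma^2(\varphi+x)$ except with probability $3e^{-x}$.

At most $(Q^3/2)^s$ grid matrices have $s$ nonzero weights, and there are at most $N^{4k}$ lists of $k$ transfers. Thus $Q^{-3\|V\|_0}N^{-5|\mathcal T|}$ sums to at most 4 over all candidates. By a union bound,
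$$
\Xi=\sup_W\big\{2\epsilon'D-\tfrac12\|D\|^2-\mathrm{pen}(W)\big\}
$$
exceeds $C_0\sigma^2x$ with probability at most $12e^{-x}$. Hence $\mathbb E\Xi\le4C_0\sigma^2$.

Finally, $\|Y-WY\|_F^2=\|\epsilon-D\|^2$. The optimality of $\bar W$ therefore gives $\frac12\|\bar D\|^2\le\Xi+\|D\|^2-2\epsilon'D+\mathrm{pen}(W)$. Take expectations and use $\mathbb E\epsilon'D=0$. ∎

### A.3 Proof of Theorem 1

Here $\lesssim$ hides constants that depend on $\sigma$ and $\lambda$. Write $L=L(V)$, $w_i=w_i(V)$ and $\tau=\sqrt{\log N/T}$.

*The missing cell.* By Assumption 1, the law of the panel with cell $(i,t)$ redrawn from $\nu$ is at most $1/c_0$ times the law of the complete panel. With Assumption 2 this gives
$$
\mathbb E(\hat Y-m_{i^*t^*})^2\le\frac\gamma{c_0}\mathcal R,\qquad\mathcal R=\frac{\mathbb E\|\bar WY-m\|_F^2}{NT}.
$$
Define the Euclidean norm $\|u\|_*^2=\|u\|^2+T^{-1}\sum_t\mathbb E(u'Y_{\cdot t})^2$. It satisfies $\|u\|_*^2\le(2+\sigma^2)\|u\|_1^2$. By Lemma 2 and $L\ge1/N$, every candidate $(\tilde V,\mathcal T)$ with rows $W_i$ yields
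$$
\mathcal R\lesssim R(V)+L+\frac{\ell\|\tilde V\|_0}{NT}+\Big[\frac1N\sum_i\|W_i-w_i\|_*^2+\frac{|\mathcal T|\tau^2}N\Big].\tag{5}
$$

*Transfers.* Fix $\tilde V$. Write $w_i-w_i(\tilde V)=s_i(p_i^+-p_i^-)$, where $p_i^\pm$ are probability vectors and $s_i=\frac12\|w_i-w_i(\tilde V)\|_1\le1$. Let $S^2=N^{-1}\sum_is_i^2$. Without transfers, the bracket in (5) is $\lesssim S^2$.

If $\tau\le1$, put $h=\min\{\lceil1/\tau\rceil,N\}$. In row $i$ make $\lfloor hs_i\rfloor$ independent transfers of size $1/h$, from $j'\sim p_i^-$ to $j\sim p_i^+$. In the norm $\|\cdot\|_*$, the squared bias of the resulting row is $\lesssim\min(s_i,1/h)^2\le s_i/h$, and its variance is $\lesssim s_i/h$. So for some realization the bracket is
$$
\lesssim S(1/h+h\tau^2)\lesssim S\tau+L.
$$
If $\tau>1$, then $S^2\le S\tau$. In all cases the bracket can be made $\lesssim L+\min(S^2,S\tau)$.

*Choice of $\tilde V$.* Taking $\tilde V=0$ gives the third term of the minimum. It also proves both assertions when $L>1$, so assume $L\le1$.

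For $u>0$, apply Lemma 1 with $\alpha$ the point of $[20\log(4N),Q]$ nearest to $n(V)L/u$. By the definition of $n(V)$,
$$
s_i=\sum_j\big(w_{ij}-w_{ij}(\tilde V)\big)_+\le\sqrt{n(V)}\,\|w_i-w_i(\tilde V)\|+\|w_i\|.
$$
Since $n(V)\le Q$, this gives $S^2\lesssim u+L$. Moreover
$$
\frac{\ell\|\tilde V\|_0}{NT}\le\frac{4\alpha L\ell}T\lesssim\frac z{uT}+\frac{L\ell\log N}T.
$$
Substituting in (5),
$$
\mathcal R\lesssim R(V)+L+\min(u,\tau\sqrt u)+\frac z{uT}+\frac{L\ell\log N}T.
$$
The choice $u=(z/T)^{1/2}$ gives the first term of the minimum and needs no transfers. The choice $u=(z/(T\tau))^{2/3}$ gives the second. Both terms dominate $L\ell\log N/T$, because $n\ge\ell^4$ and $L\le1$. ∎

### A.4 Proof of Theorem 2

An estimator of a uniformly chosen missing cell defines an estimator $\hat m$ of the whole matrix, with risk $\mathbb E\|\hat m-m\|_F^2/(NT)$. It therefore suffices to bound this risk when all of $Y$ is observed.

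In the construction, heavily weighted predictors confine different groups of units to different, overlapping sets of donors. Many lightly weighted predictors then tilt the donor weights within each set. Hadamard matrices keep the groups from interfering with each other.

Below, $c$ and $C$ are absolute constants that do not depend on $\eta$. We choose $\eta$ small, then $C_1$ large, then $C_*$ large. The hypotheses make $N$, $K$ and $nL$ as large as we wish. A quantity is *negligible* if it is at most $N^Ce^{-N/2}$ in absolute value. A predictor is *strong* if it has weight $e^N$. Whenever $L_i(V)\le1$, unit $i$ matches each strong predictor up to a negligible error. Predictor lists are padded to length $K$ with predictors of weight zero.

**Step 0: the term $L$.** Let $r=\lceil2/L\rceil+1\le4/L$. Divide the units into clusters with sizes in $[r,2r)$, and take the cluster indicators as strong predictors. Equal weights on the rest of a unit's cluster give $L_i(V)\le L/2$. So the optimal weight outside the cluster is negligible.

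Any bounded $m$ that is constant within clusters in each period then belongs to $\mathcal P(n,L)$. Give these constants independent random values $\pm(2r)^{-1/2}$. Each is observed fewer than $2r$ times, so the Bayes risk is at least $c/r\ge cL/4$.

Let $\psi$ be the minimum in (2). We may now assume that $\psi\ge C_1L$.

**Step 1: parameters.** Put
$$
a=\lceil T\psi\rceil,\qquad\theta^2=\eta a\psi,\qquad p=\lfloor2^{-10}nL/\theta^2\rfloor,\qquad g=\lfloor\eta ar\rfloor.
$$
The definition of $\psi$ gives
$$
a\le\lceil\sqrt T\rceil,\qquad\theta^2\le2\eta,\qquad aT\psi^2\le2z.\tag{6}
$$
Also $(T\psi)^2\le z/\psi\le nL\ell\le(nL)^2/C_*$, so $a\le nL/64$. Hence the largest power of two $q$ with $8aqr\le n$ satisfies $q\ge2$.

Put $f=2qr$ and $\omega=1/(af+g-1)$. From $n/8<af\le n/4$ and $C_1L\le\psi\le1$ we get
$$
2\le g\le\frac{4\eta a}L,\quad g\omega\le\frac\eta4,\quad\frac1{2a}\le\omega f\le\frac1a,\quad\omega\le\frac8n,\quad\frac{2^{-11}nL}{\theta^2}\le p\le n.\tag{7}
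$$

**Step 2: units and predictors.** Let $\chi_1,\dots,\chi_{q-1}\in\{\pm1\}^q$ be the nonconstant rows of a Sylvester–Hadamard matrix. Form $\lfloor N/n\rfloor$ blocks, each with two kinds of units.

- *Anchors*: $r$ units for each label $(h,d,y)$, where $h\le a$, $d\le q$ and $y\in\{\pm1\}^2$.
- *Probes*: groups $G_1,\dots,G_{q-1}$ of $g$ units each.

A block has at most $3n/4$ units. The total number of probes is $N_p\ge\eta N/128$. The remaining units form clusters as in Step 0. Within a block, let $F_b$ be the set of anchors with $\chi_b(d)=1$. It contains $f$ anchors for each $h$.

For each block and each $(h,d)$, take three strong predictors. On the anchors labelled $(h,d,\cdot)$ they equal $1$, $y_1$ and $y_2$. The first, denoted $I_{hd}$, also equals $2/(aq)$ on each group $G_b$ with $\chi_b(d)=1$. All other entries are zero.

A *slot* is a block together with a triple $(b,h,s)$, where $s\le p$. There are $P=aN_pp/g\le N^2$ slots. For each slot take $K_0=\lfloor(K-N)/N^2\rfloor\ge K^{1/4}$ *weak* predictors of the form
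$$
u_{bh}+\Gamma\zeta,\qquad\Gamma=2\omega\theta f\sqrt p.
$$
Here $u_{bh}$ equals $\chi_b(d)y_1y_2$ on the block's anchors with index $h$, and is zero elsewhere. The vector $\zeta$ has random signs on $G_b$ and is zero elsewhere. All signs are independent.

A *codeword* chooses one weak predictor in each slot. It defines a matrix $V\in\mathcal V$ with weight $v=1/(pf)$ on the chosen weak predictors and zero on the other weak predictors. Fix a codeword until Step 5.

An anchor is matched exactly by the other anchors with its label, so $L_i(V)\le L/2$. If its label is $(h,d,y^0)$, a combination of two strong predictors equals $(y_1^0y_1+y_2^0y_2)/2$ on the anchors labelled $(h,d,\cdot)$. This combination is one on its own label and nonpositive on all other units. So the weight outside its own label is negligible.

**Step 3: the synthetic control of a probe.** Let $i\in G_b$, and let $x_{hs}=u_{bh}+\Gamma\zeta_{hs}$ be the chosen predictors of its group. Put $S_h=p^{-1/2}\sum_s\zeta_{hs}(i)$, and let $\xi_h$ be $\theta S_h$ truncated to $[-1,1]$.

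Define a feasible $w^\circ$ with weight $\omega(1+\xi_hy_1y_2)$ on $F_b$ and weight $\omega$ on $G_b\setminus\{i\}$. It matches the strong predictors exactly. By orthogonality of the Hadamard rows, it also matches the weak predictors of all other groups. Its residual on $x_{hs}$ is $\rho_{hs}-\tilde\rho_{hs}$, where
$$
\rho_{hs}=\Gamma\zeta_{hs}(i)-\omega f\xi_h,\qquad\tilde\rho_{hs}=\omega\Gamma\sum_{j\in G_b\setminus\{i\}}\zeta_{hs}(j).
$$
We have $|\rho_{hs}|+|\tilde\rho_{hs}|\le2\Gamma+\omega f$ and $\|w^\circ\|^2\le2\omega$. So (7) gives
$$
L_i(V)\le\omega(32\theta^2p+4)\le L/2,\qquad v\sum_{h,s}\rho_{hs}^2\le L.
$$

Let $\pi$ and $\pi^\circ$ be the masses of $w_i$ and $w^\circ$ on $G_b$. Up to negligible errors:

(a) $w_i$ is supported on $F_b\cup G_b$. Indeed, the sum of $I_{hd}$ over all $h$ and all $d$ with $\chi_b(d)=1$ equals one on this set and at most $1/2$ elsewhere.

(b) $w_i$ puts mass $(1-\pi)/a$ on the anchors of $F_b$ with index $h$. This follows by summing over $d$ only. For $w^\circ$ the corresponding mass is $\omega f=(1-\pi^\circ)/a$.

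Let $\Delta_i=w_i-w^\circ$. By (4),
$$
\|\Delta_i\|_M^2\le\Big(v\sum_{h,s}\rho_{hs}u_{bh}-w^\circ\Big)'\Delta_i+v\Gamma\sum_{h,s}\rho_{hs}\zeta_{hs}'\Delta_i-v\sum_{h,s}\tilde\rho_{hs}x_{hs}'\Delta_i.\tag{8}
$$
We bound the three terms using (7) and $v\Gamma^2\le4\omega\theta^2/a$.

In the first term, the vector in parentheses equals $-\omega$ on $G_b\setminus\{i\}$ and $-\omega+\beta_hy_1y_2$ on $F_b$, where $\beta_h=2\omega(\theta S_h-\xi_h)$. By (a) and $\mathbf 1'\Delta_i=0$, the constant $-\omega$ and the remaining entries contribute negligibly. If $\beta_h\ne0$, then $\xi_h=\operatorname{sign}\beta_h$. By (b), index $h$ then contributes at most $|\beta_h|(\pi^\circ-\pi)/a$, up to a negligible error. Since $|\pi^\circ-\pi|\le\sqrt g\|\Delta_i\|$, the first term is at most $Z_1\|\Delta_i\|$ plus a negligible error, where
$$
Z_1=\frac{\sqrt g}a\sum_h|\beta_h|,\qquad\mathbb EZ_1^2\le4g\omega^2\theta^2\le\eta\omega\theta^2.
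$$

The second term is at most $Z_2\|\Delta_i\|$, where $Z_2$ is the norm of $v\Gamma\sum\rho_{hs}\zeta_{hs}$ on $G_b\setminus\{i\}$. The $\rho_{hs}$ depend only on the signs of unit $i$, so
$$
\mathbb EZ_2^2\le gv\Gamma^2L\le16\eta\omega\theta^2.
$$

By Cauchy–Schwarz, the third term is at most $Z_3\|\Delta_i\|_M$, where
$$
Z_3^2=v\sum_{h,s}\tilde\rho_{hs}^2,\qquad\mathbb EZ_3^2\le apg\omega^2v\Gamma^2\le8\eta\omega\theta^2.
$$

Because $\omega\theta^2\ge\eta/N^2$, negligible errors can be absorbed. Thus (8) yields
$$
\mathbb E\|\Delta_i\|^2\le C\eta\omega\theta^2.\tag{9}
$$

**Step 4: outcomes.** Let $T'$ be the largest power of two not exceeding $T$. By (6), $a\le T'$. Let $\phi_1,\dots,\phi_a$ be rows of a Hadamard matrix of order $T'$, padded with zeros to length $T$. We use the factor model $m_{jt}=\sum_h\mu_{jh}\phi_h(t)$.

An anchor with index $h$ has loading $y_1y_2$ on factor $h$ and zero on the others. Cluster units have zero loadings. For the probes, Brouwer's theorem gives loadings such that $\mu_{ih}$ equals $\sum_jw_{ij}\mu_{jh}$ truncated to $[-1/a,1/a]$. By (a) and (b), the truncation has a negligible effect.

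Hence $|m_{jt}|\le1$, and every synthetic control has negligible bias and variance at most $L/2$. Each also puts all but a negligible weight on at most $n$ donors. So the panel lies in $\mathcal P(n,L)$, for every codeword and every realization of the signs.

For a probe, put $\mu_i^\circ=\omega f(\xi_1,\dots,\xi_a)$. This is the contribution of the anchors to $\sum_jw_j^\circ\mu_j$. In $\sum_j\Delta_{ij}\mu_j$, the set $F_b$ contributes a vector of norm at most $\sqrt f\|\Delta_i\|$. The set $G_b$ contributes at most $\sqrt{g/a}\,\|\Delta_i\|\le\sqrt f\|\Delta_i\|$. So, up to a negligible error,
$$
\|\mu_i-\mu_i^\circ\|\le2\sqrt f\|\Delta_i\|+\omega\sum_{j\in G_b}\|\mu_j\|.
$$
Stack the probes into vectors $\mu$ and $\mu^\circ$, and put $\delta^2=N_p\theta^2/a$. Taken over all probes, the last term has Euclidean norm at most $g\omega\|\mu\|\le\frac\eta4(\|\mu^\circ\|+\|\mu-\mu^\circ\|)$. With (7) and (9) we obtain
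$$
\mathbb E\|\mu^\circ\|^2\le\delta^2,\qquad\mathbb E\|\mu-\mu^\circ\|^2\le C\eta\delta^2.\tag{10}
$$

**Step 5: packing.** Let $D=aN_p$ and $H=\min(P\ell,D)/2000$. Both are large when $C_*$ is large. A greedy choice gives at least $(K_0^{1/4}/2)^P\ge e^H$ codewords that differ pairwise in at least $3P/4$ slots. Keep $\lfloor e^H\rfloor$ of them.

Take two of these codewords. For at least $D/2$ pairs $(i,h)$ with $i$ a probe, they differ in at least half of the $p$ relevant slots. For such a pair, $S_h-S_h'$ is a scaled sum of independent signs with variance at least one. By the Paley–Zygmund inequality, $(S_h-S_h')^2\ge1/2$ with probability at least $1/12$. By Chebyshev's inequality, the probability that either value is truncated is at most $2\theta^2\le1/24$. So $(\xi_h-\xi_h')^2\ge\theta^2/2$ with probability at least $1/24$.

These events are independent across pairs. By a Chernoff bound, at least $D/96$ of them occur, except with probability $e^{-D/384}$. In that case
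$$
\|\mu^\circ-\mu^{\circ\prime}\|^2\ge\delta^2/768.
$$
By a union bound, this holds for all pairs of codewords with probability at least $3/4$.

Call a codeword *good* if neither squared norm in (10) exceeds 16 times its bound. Each codeword is good with probability at least $7/8$. So with probability at least $3/4$, at least half are good.

Fix signs for which both events hold. This fixes the predictors. For small $\eta$, we have at least $e^{H/2}$ good codewords, with
$$
\|\mu\|\le5\delta,\qquad\|\mu-\mu'\|\ge\delta/30.
$$

**Step 6: Fano's inequality.** We have $\|m-m'\|_F^2=T'\|\mu-\mu'\|^2$. Take as reference the panel whose probes have mean zero. The Kullback–Leibler divergence of each good panel from it is at most
$$
13T\delta^2=13\eta DT\psi/a.
$$
On the other hand $T\psi/a\le1$, and (6) and (7) give
$$
\frac{P\ell}D=\frac{p\ell}g\ge\frac{2^{-13}z}{\eta^2a^2\psi}\ge\frac{T\psi}a.
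$$
So $H\ge DT\psi/(2000a)$, and the divergences are at most $H/8$ for small $\eta$. By Fano's inequality, every test among the good codewords has average error at least
$$
1-\frac{H/8+\log2}{H/2}\ge\frac12.
$$
The worst-case risk is therefore at least $c\delta^2/N\ge c\eta^2\psi/128$. Together with Step 0, this proves part 1.

**Step 7: estimators that ignore the predictors.** Repeat the argument with $\psi=\min\{nL/(128T),T^{-1/2}\}$. The first two inequalities in (6) and the bound $a\le nL/64$ still hold. The third inequality in (6) was used only to bound $H$ from below.

Now take $K_0$ so large that we may set $H=D/2000$. For each codeword, keep only the strong predictors and the chosen weak ones. There are at most $N+N^2\le K$ of these, so each panel lies in $\mathcal P(n,L)$. The predictors now vary with the codeword, but the estimator does not use them, and Step 6 applies with $H\ge DT\psi/(2000a)$. This proves part 2. ∎
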